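# No local union of projectors: compound channels with two-way assistance and the nonadditivity of PPT distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With shared entanglement, not knowing which of $s$ Pauli channels is acting costs only about $\log s$ bits, because the receiver can take a union of $s$ tests. We show that no such union exists for quantum communication assisted by two-way classical communication, or even by Rains' PPT operations. Up to arbitrarily small error, every closed, convex, downward closed subset of $[0,1]^s$ is the set of one-shot fidelities of some compound Pauli channel. For these channels we also determine, to arbitrary accuracy relative to the code size, the two-way quantum, two-way private and PPT assisted capacities when the channel is drawn afresh at each use. In particular, ignorance can cost a factor $s$. For PPT operations, the union is restored by a dephasing side channel of large dimension whose capacity is only about $\log s$. As applications, PPT distillable entanglement is neither additive nor convex. It can be arbitrarily small while the regularized Rains bound is arbitrarily large, and dephasing one qubit can take it from arbitrarily large to arbitrarily small. For every finite dimensional state, the regularized Rains bound equals the limiting net PPT rate in the presence of these side channels.

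## 1 Introduction

A code is usually designed for one known channel. In the compound model [1], the parties know only a list $\mathcal N^{(1)},\dots,\mathcal N^{(s)}$ that contains the channel, and one code must serve the whole list. The basic question is how much this ignorance costs.

For entanglement assisted communication the cost is small. The asymptotic capacity was found in [2]. Anshu, Jain and Warsi [3] showed that even for a single use, and for any fixed input state, the loss is an additive $O(\log s\log\log s)$ bits at a fixed slack in the error. Their tool is a *union of projectors*. Given $s$ tests, each accepting its own state and rarely accepting a background state, it produces one test that accepts all the states and still rarely accepts the background. It is related to the quantum OR bound [4, 5] and was sharpened by Sen [6].

We ask the same question for quantum communication assisted by local operations and two-way classical communication (LOCC). Decoding is now shared between two laboratories, so a union would have to be implemented locally. The parties can always guess the channel, and succeed with probability $1/s$. One might expect interaction to do much better, especially for Pauli channels, where the relevant tests commute. We show that guessing can be optimal.

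**PPT operations and the Rains bound:** Our converse bounds hold for the larger class of PPT (completely positive-partial-transpose preserving) operations, the standard semidefinite relaxation of LOCC. Rains [7] bounded the PPT distillable entanglement $E_{\rm PPT}$ by a relative entropy quantity $R$, and hence by its regularization $R^\infty$. The rate $R^\infty$ is attained by the still larger class of Rains-preserving operations [8]. This makes it a natural candidate formula for $E_{\rm PPT}$.

The closest earlier results concern LOCC. A quantity is called *lockable* if the loss of one qubit can change it by an unbounded amount [9, 10]. It was recently shown that two-way distillable entanglement and distillable key are lockable [11]. The case $s=2$ of our Theorem 3 gives another proof of this, which we do not claim as a new result. Two-way distillable entanglement is also nonadditive, by [12] and the recent construction of bound entanglement with negative partial transpose [13]. That argument uses a PPT state as an activator, so it does not apply to PPT operations, for which such states are free.

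**Our results:**

*Projectors without a local union:* Section 3 proves the following, where $\pi$ is the maximally mixed state.

**Lemma (Informal).** *For all $s\ge2$, $k\ge1$ and $\eta>0$ there are bipartite states $\rho_1,\dots,\rho_s$ and commuting projectors $P_1,\dots,P_s$ with $\mathrm{Tr}[P_i\rho_i]=1$ and $\mathrm{Tr}[P_i\pi]=2^{-k}$. Each $P_i$ is implemented by single-qubit measurements. Yet every PPT test $T$ satisfies*
$$\frac1s\sum_i\mathrm{Tr}[T\rho_i]\le\frac1s+\mathrm{Tr}[T\pi]+2\eta .$$

The states store $s$ strings in Bell pairs. Any one string can be read locally, while all correlations between different strings are hidden from PPT tests. The construction combines conjugate coding [14], data hiding in Bell states [15] and the use of intersecting codes for oblivious transfer [16]. It is a two-party relative of Liu's one-time memories from isolated qubits [17].

*One-shot results:* A code has a fidelity $F_i$ on each channel. The set of achievable vectors $(F_1,\dots,F_s)$ is downward closed, and it is convex because codes can be chosen at random. Theorems 1 and 2 show that there is no other general constraint. Given a closed set $K$ with these two properties, $\varepsilon>0$ and $k$, we construct Pauli channels on $O_{K,\varepsilon}(k)$ qubits whose fidelity region is $K$ up to $\varepsilon+1/M$. This holds for every code dimension $M\le 2^k$, and for every class of assistance from forward classical communication to PPT operations.

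*Asymptotic results:* If the same unknown channel is used many times, the parties can first identify it (see [18] for universal protocols). We therefore let the index be drawn independently at each use from a distribution $p$. Theorem 3 shows that, for large $k$, the two-way quantum, two-way private and PPT assisted capacities of our channels all equal
$$k\max_{F\in K}\sum_ip_iF_i$$
up to $\varepsilon k$. Thus $s$ channels that each carry $k$ qubits without error can average to a channel of capacity about $k/s$. To leading order in $k$, no larger loss is possible for such channels (Lemma 3).

*Restoring the union:* Theorem 4 shows that PPT codes for arbitrary Pauli channels can be united with the help of about $\log s$ uses of a large dephasing channel of capacity one. The same number of noiseless qubits does not suffice.

*PPT distillation:* Theorem 5 gives, for every $\varepsilon>0$, Bell-diagonal states $\rho,\sigma$ with
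$$E_{\rm PPT}(\rho)\le\varepsilon,\qquad R^\infty(\rho)\ge\frac1\varepsilon,\qquad E_{\rm PPT}(\sigma)=1,\qquad E_{\rm PPT}(\rho\otimes\sigma)\ge\frac1\varepsilon .$$
So $E_{\rm PPT}$ is not additive, and $R^\infty$ does not approximate it within any constant factor or additive constant. We claim no priority for the bare inequality $E_{\rm PPT}\ne R^\infty$, but we know of no earlier unbounded separation. Theorem 6 shows that nonadditivity accounts for the whole gap: for every state, the net PPT rate in the presence of our side channels tends to $R^\infty$.

## 2 Preliminaries

All Hilbert spaces are finite dimensional, logarithms are to base $2$, and $[t]=\{1,\dots,t\}$. Every system is divided between Alice and Bob, and $X^\Gamma$ is the partial transpose on Bob's part. We often use
$$|\mathrm{Tr}[XY]|=|\mathrm{Tr}[X^\Gamma Y^\Gamma]|\le\|X^\Gamma\|_\infty\|Y^\Gamma\|_1. \tag{1}$$
A *test* is an operator $0\preceq T\preceq\mathbb I$. It is a *PPT test* if $T^\Gamma$ is also a test. Every LOCC test is a PPT test. A *PPT operation* is a channel $\Lambda$ such that $\Gamma\circ\Lambda\circ\Gamma$ is completely positive. This class contains LOCC and is closed under composition and tensor products.

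Let $\Phi_M$ be the maximally entangled state of Schmidt rank $M$. The *fidelity* of a state $\omega$ is $\mathrm{Tr}[\Phi_M\omega]$. We write $E_{\rm LOCC}(\rho)$ and $E_{\rm PPT}(\rho)$ for the largest rates $\frac1n\log M$ at which the two classes convert $\rho^{\otimes n}$ to states of fidelity tending to one. The Rains bound is
$$R(\rho)=\min\{\mathrm D(\rho\|\omega):\ \omega\succeq0,\ \|\omega^\Gamma\|_1\le1\},\qquad \mathrm D(\rho\|\omega)=\mathrm{Tr}[\rho(\log\rho-\log\omega)].$$
It is subadditive, and $R^\infty(\rho)=\lim_n\frac1nR(\rho^{\otimes n})$.

On $N$ pairs of qubits, the Bell state with *label* $(a,b)\in\mathbb F_2^N\times\mathbb F_2^N$ is obtained by applying $X^aZ^b$ to Bob's half of $\Phi_{2^N}$. We identify a function of the label with the corresponding Bell-diagonal operator. On one pair, $(-1)^a=Z\otimes Z$ and $(-1)^b=X\otimes X$. Hence
$$\big((-1)^{u\cdot a+v\cdot b}\big)^\Gamma=(-1)^{u\cdot v}(-1)^{u\cdot a+v\cdot b}. \tag{2}$$
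A *Pauli channel* applies $X^aZ^b$ with a random label. Its Choi state is the Bell-diagonal state with the same label distribution.

We write $Q_2$, $P_2$ and $Q_{\rm PPT}$ for the two-way quantum capacity, the two-way private capacity and the PPT assisted quantum capacity. The assisting operations may be applied before, between and after the channel uses. We have $Q_2\le\min\{P_2,Q_{\rm PPT}\}$.

**Fact 1 (Rains [7]).** *Let $M\ge2$. An operator $T$ equals $\Lambda^\dagger(\Phi_M)$ for some PPT operation $\Lambda$ if and only if $T$ is a test and $\|T^\Gamma\|_\infty\le1/M$. Moreover, $E_{\rm PPT}\le R^\infty$.*

**Fact 2 (Hashing [19]).** *A Bell-diagonal state on $k$ pairs with entropy $S$ has $E_{\rm LOCC}\ge k-S$. By twirling, any state on $k$ pairs with fidelity $F$ has $E_{\rm LOCC}\ge(2F-1)k-1$.*

**Fact 3 (Teleportation [19, 20]).** *Teleporting through the Choi state of a Pauli channel implements that channel. Hence an LOCC or PPT assisted protocol with $n$ uses of a Pauli channel is equivalent to an operation of the same class on $n$ copies of its Choi state. This operation depends only on the protocol. The same reduction holds for key agreement by public discussion.*

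**Fact 4 (Chebyshev's extremal inequality [21]).** *Let $\delta\in(0,1)$. A real polynomial $g$ of degree at most $D$ satisfies $|g(1)|\le(4/\delta)^D\max_{[0,\delta]}|g|$.*

The last fact is needed only for Theorem 6.

**Fact 5 (Generalized quantum Stein's lemma [22]; see also [23]).** *Let $\mathcal S_n$ be convex compact sets of states on $\mathcal H^{\otimes n}$, closed under tensor products, such that $\mathcal S_1$ contains a state of full rank. For every state $\rho$ and $\varepsilon\in(0,1)$,*
$$\lim_n-\frac1n\log\min_{T}\max_{\omega\in\mathcal S_n}\mathrm{Tr}[T\omega]=\lim_n\frac1n\min_{\omega\in\mathcal S_n}\mathrm D(\rho^{\otimes n}\|\omega),$$
*where $T$ ranges over tests with $\mathrm{Tr}[T\rho^{\otimes n}]\ge1-\varepsilon$.*

## 3 Projectors without a local union

A *cell* consists of three pairs of qubits. Its label determines two bits,
$$\alpha=a_1a_2+a_3,\qquad\beta=b_1b_2+b_3 .$$
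They are independent and uniform when the label is uniform. The parties can read $\alpha$ by measuring every qubit in the $Z$ basis, or $\beta$ by measuring every qubit in the $X$ basis. Their sum is partly hidden, in the following sense.

For an operator $Y$ on a space of dimension $d$, let $\nu(Y)=\|Y^\Gamma\|_1/d$. This quantity is multiplicative under tensor products.

**Lemma 1.** *On a cell, $\nu((-1)^\alpha)=\nu((-1)^\beta)=1$ and $\nu((-1)^{\alpha+\beta})=\frac12$.*

*Proof.* By Equation (2), functions of $a$ alone or of $b$ alone are fixed by $\Gamma$. This gives the first two values. For the third, the factor $(-1)^{a_3+b_3}$ only changes sign under $\Gamma$, so it suffices to treat the first two pairs. We have $(-1)^{a_1a_2}=\frac12\sum_{u\in\mathbb F_2^2}(-1)^{u_1u_2+u\cdot a}$ and
$$u_1u_2+v_1v_2+u\cdot v=(u_1+v_2)(u_2+v_1).$$
Substituting $x=u_1+v_2$ and $y=u_2+v_1$, Equation (2) gives
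$$\begin{aligned}\big((-1)^{a_1a_2+b_1b_2}\big)^\Gamma&=\frac14\sum_{x,y,v}(-1)^{xy+xa_1+ya_2+v_2(a_1+b_2)+v_1(a_2+b_1)}\\&=2(-1)^{a_1a_2}\,\mathbf 1[b_1=a_2,\ b_2=a_1].\end{aligned}$$
The mean absolute value of this function is $\frac12$. ∎

We now store long strings. Fix $t\ge2$, $k\ge1$ and $\eta\in(0,1)$, and set
$$m=\max\{90k,\ \lceil16kt+8\log(1/\eta)\rceil\}.$$
Choose $g_1,\dots,g_m,g'_1,\dots,g'_m\in\mathbb F_2^{2k}$ such that
$$\#\{j:\ g_j\cdot x=g'_j\cdot x'=1\}\ge m/8\qquad\text{for all nonzero }x,x'\in\mathbb F_2^{2k}. \tag{3}$$
Such vectors exist. By Hoeffding's inequality and a union bound, a uniformly random choice fails with probability at most $16^ke^{-m/32}<1$.

Take one cell for each triple $(c,c',j)$ with $1\le c<c'\le t$ and $j\in[m]$. Add $k$ *data pairs*, and call their label $e\in\mathbb F_2^{2k}$. There are $N=k+3m\binom t2$ pairs in total, and $\pi$ denotes their maximally mixed state. For $c\in[t]$, define the string
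$$z_c=\sum_{c'>c}\sum_j\alpha_{c,c',j}\,g_j+\sum_{c'<c}\sum_j\beta_{c',c,j}\,g'_j\ \in\mathbb F_2^{2k}.$$
It involves at most one bit of each cell, so it can be read by single-qubit measurements.

For $x=(x_1,\dots,x_t)\in(\mathbb F_2^{2k})^t$, let $\chi_x=(-1)^{\sum_cx_c\cdot(z_c+e)}$. This is a tensor product. Its factor on the data pairs is a character, and its factor on the cell $(c,c',j)$ is
$$(-1)^{(g_j\cdot x_c)\alpha+(g'_j\cdot x_{c'})\beta}. \tag{4}$$
If $x\ne0$, Equation (3) shows that some cell factor is nontrivial, so $\chi_x$ has mean zero. Therefore $z_1+e,\dots,z_t+e$ are independent and uniform under $\pi$.

Define commuting projectors $\Pi_c$ and, for $C\subseteq[t]$, states $\rho_C$ by
$$\Pi_c=\mathbf 1[z_c=e],\qquad\rho_C=\pi\prod_{c\in C}4^k\Pi_c .$$
We write $\rho_c$ for $\rho_{\{c\}}$, and note that $\rho_\emptyset=\pi$. Under $\rho_C$, the string $z_c+e$ is zero if $c\in C$ and uniform otherwise.

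The projectors $\mathbf 1[z_c=z]$ are mutually orthogonal and fixed by $\Gamma$. The partial transpose of a Bell projector on $k$ pairs has norm $2^{-k}$. Hence
$$\|\Pi_c^\Gamma\|_\infty\le2^{-k},\qquad\|\rho_c^\Gamma\|_1\le2^k. \tag{5}$$

The next lemma says that after partial transposition, $\rho_C$ is almost an additive function of $C$.

**Lemma 2.** *For every $C\subseteq[t]$,*
$$\rho_C=\pi+\sum_{c\in C}(\rho_c-\pi)+H_C, \tag{6}$$
*where $H_C$ is Bell-diagonal, $|H_C|\preceq4^{kt}\pi$ and $\|H_C^\Gamma\|_1\le\eta$. Consequently, for every test $T$ with $\|T^\Gamma\|_\infty\le1$ there are $\lambda_c\ge0$ with $\sum_c\lambda_c\le1$ such that*
$$\mathrm{Tr}[T\rho_C]\le\mathrm{Tr}[T\pi]+\sum_{c\in C}\lambda_c+2\eta\qquad\text{for all }C. \tag{7}$$

*Proof.* Expanding each indicator in characters gives $\rho_C=\pi\sum_x\chi_x$, where $x$ ranges over tuples with $x_c=0$ for $c\notin C$. The tuples with at most one nonzero component contribute the first two terms of Equation (6).

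There are at most $4^{kt}$ other tuples, which gives the bound on $|H_C|$. Each of them has $x_c,x_{c'}\ne0$ for some $c<c'$. By Equations (3) and (4), at least $m/8$ of its cell factors equal $(-1)^{\alpha+\beta}$. Lemma 1 gives $\nu(\chi_x)\le2^{-m/8}$. Thus $\|H_C^\Gamma\|_1\le4^{kt}2^{-m/8}\le\eta$.

Now let $w_c=\mathrm{Tr}[T(\rho_c-\pi)]$. By Equations (1) and (6),
$$\Big|\mathrm{Tr}[T\rho_C]-\mathrm{Tr}[T\pi]-\sum_{c\in C}w_c\Big|\le\eta .$$
Applying this to $C=\{c:w_c>0\}$ and using $0\preceq T\preceq\mathbb I$, we get $\sum_c\max\{w_c,0\}\le1+\eta$. Equation (7) follows with $\lambda_c=\max\{w_c,0\}/(1+\eta)$. ∎

To obtain the informal lemma of Section 1, take $t=s$. Let $P_c$ check that $z_c$ and $e$ agree on the $k$ bit-flip coordinates, and average Equation (7) over the singletons $C$.

## 4 Communication over compound quantum channel with two-way assistance

**Definition 1.** A one-shot code of dimension $M\ge2$ for $\{\mathcal N^{(i)}\}_{i=1}^s$ consists of an assisting operation, one use of the channel, and a second assisting operation. Neither operation depends on $i$. The fidelity of the code on $\mathcal N^{(i)}$ is the fidelity of the final state with $\Phi_M$.

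**Definition 2.** A *convex corner* is a nonempty closed convex set $K\subseteq[0,1]^s$ such that $F\in K$ and $0\le F'\le F$ (coordinatewise) imply $F'\in K$. For a distribution $p$ on $[s]$, let $h_K(p)=\max_{F\in K}\sum_ip_iF_i$.

**The channels:** Fix a convex corner $K$, $\varepsilon\in(0,1)$ and $k\ge1$. Choose $v_1,\dots,v_t\in K$, with $t\ge2$, such that every $F\in K$ exceeds some convex combination of them by at most $\varepsilon/2$ in each coordinate. Any $\varepsilon/2$-net of $K$ will do. Apply Section 3 with
$$\delta=\frac\varepsilon8,\qquad L=2t\,2^k,\qquad\kappa=\max\Big\{\frac{2t}\delta,\ \frac2{\delta^2}\log\frac4\delta\Big\},\qquad\eta=\frac12(4L)^{-\kappa}. \tag{8}$$
Then $2\eta\le\varepsilon$, and $N=O(k)$ with a constant depending only on $t$ and $\varepsilon$.

For $i\in[s]$, draw $C$ by including each $c$ independently with probability $v_c(i)$. Let $\rho^{(i)}$ be the average of $\rho_C$, and let $\mathcal N^{(i)}$ be the Pauli channel with Choi state $\rho^{(i)}$. Theorems 1–3 refer to these channels.

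Our *basic example* has $s\ge2$, $K=\{F\ge0:\sum_iF_i\le1\}$ and $t=s$, with the unit vectors as the $v_c$. There $\rho^{(i)}=\rho_i$ and $h_K(p)=\max_ip_i$.

### Achievability result

**Theorem 1.** *For every $F\in K$ and $2\le M\le2^k$, there is a code of dimension $M$, assisted only by forward classical communication, with fidelity at least $F_i-\varepsilon/2$ on each $\mathcal N^{(i)}$. In the basic example, each $\mathcal N^{(i)}$ on its own carries $k$ qubits without error or assistance.*

*Proof.* We first describe a code for each $c\in[t]$.

**Encoding:** Alice sends $|000\rangle$ through each cell $(c,c',j)$, sends $|{+}{+}{+}\rangle$ through each cell $(c',c,j)$, and sends any fixed state through the other cells. She places half of $\Phi_M$ in the $k$ data qubits.

**Decoding:** Bob measures the first family of cells in the $Z$ basis and the second in the $X$ basis. The outcomes give him $z_c$. He applies the Pauli operator with label $z_c$ to the data qubits, and maps anything outside the code space to a fixed state.

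**Fidelity:** The remaining error on the data has label $z_c+e$, which vanishes when $c\in C$. So the fidelity on $\mathcal N^{(i)}$ is at least $v_c(i)$. This proves the second statement. For the first, Alice draws $c$ according to the convex combination associated with $F$ and announces it. ∎

### Converse bound

**Theorem 2.** *For every PPT assisted code of dimension $M$, there is $F\in K$ such that the fidelity on each $\mathcal N^{(i)}$ is at most $F_i+\frac1M+\varepsilon$.*

*Proof.* By Facts 1 and 3, the fidelities are $\mathrm{Tr}[T\rho^{(i)}]$ for a single test $T$ with $\|T^\Gamma\|_\infty\le1/M$. Equation (1) gives $\mathrm{Tr}[T\pi]\le1/M$. Averaging Equation (7) over $C$,
$$\mathrm{Tr}[T\rho^{(i)}]\le\frac1M+\sum_c\lambda_cv_c(i)+2\eta .$$
The vector $\sum_c\lambda_cv_c$ lies in $K$, since $K$ is convex and contains $0$. ∎

In the basic example, every common code thus has average fidelity at most $\frac1s+\frac1M+\varepsilon$, however large $k$ is.

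### Asymptotic and i.i.d. analysis

Let $\mathcal N_p=\sum_ip_i\mathcal N^{(i)}$.

**Theorem 3.** *For every distribution $p$ on $[s]$ and every $Q\in\{Q_2,P_2,Q_{\rm PPT}\}$,*
$$\Big(h_K(p)-\frac\varepsilon2\Big)k-O(\sqrt k)\ \le\ Q(\mathcal N_p)\ \le\ \Big(h_K(p)+\frac\varepsilon2\Big)(k+\log2t),$$
*where the implied constant is absolute. In particular, $|Q(\mathcal N_p)-k\,h_K(p)|\le\varepsilon k$ for all $p$ once $k$ is large enough in terms of $t$ and $\varepsilon$. At rates above the upper bound, the fidelity of PPT assisted codes decays exponentially.*

The lower bound uses a standard check followed by hashing.

**Lemma 3.** *A state on $k$ pairs with fidelity $F$ has $E_{\rm LOCC}\ge Fk-O(\sqrt k)$. Hence, for arbitrary channels, an LOCC assisted one-shot code of dimension $2^k$ with fidelities $F_i$ implies that their $p$-average has $Q_2\ge k\sum_ip_iF_i-O(\sqrt k)$.*

*Proof.* We may assume $k\ge4$ and $F\ge4^{-k}$. Twirling gives a mixture of $\Phi_{2^k}$, with weight $u\ge F-4^{-k}$, and the maximally mixed state. The parties measure $j=\lceil\sqrt k\rceil$ pairs in the $Z$ basis and keep the rest if all outcomes agree. This happens with probability $q\ge u$, and the resulting fidelity $F'$ satisfies $q(1-F')\le2^{-j}$. By Fact 2, the rate is at least
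$$q\big((2F'-1)(k-j)-1\big)\ge u(k-j-1)-2k\,2^{-j}.$$
For the second statement, apply this to the output of the code on the averaged channel. ∎

The upper bound does not follow by adding up the errors in Lemma 2. On $n$ copies, the error $\eta$ of one copy is multiplied by the norms of the partial transposes of the others, and their product is exponentially large. Operationally, entanglement distilled from some copies can be used to decode other copies. We control this with a low-degree approximation and Chebyshev's inequality, in the spirit of the polynomial method for direct product theorems [24].

**Lemma 4.** *Take the parameters of Equation (8). Let $\rho$ be the average of $\rho_C$ over any random set $C$, and let $\mu=\max_c\Pr\{c\in C\}$. For every $n$ and every PPT test $T$ on $n$ copies,*
$$\mathrm{Tr}[T\pi^{\otimes n}]\le L^{-(\mu+4\delta)n}\quad\Longrightarrow\quad\mathrm{Tr}[T\rho^{\otimes n}]\le5\cdot2^{-\delta^2n/2}.$$

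*Proof.* We use the following claim, whose proof comes last.

**Claim 1.** *If at most $(\mu+2\delta)n$ of the sets $C_1,\dots,C_n$ are nonempty, then $\mathrm{Tr}[T(\rho_{C_1}\otimes\cdots\otimes\rho_{C_n})]\le2\cdot2^{-\delta n}$.*

Let $\theta$ be uniform in $[0,1]$ and put $C'=\{c:\Pr\{c\in C\}>\theta\}$. Let $\tau$ be the average of $\rho_{C'}$. Each $c$ lies in $C$ and in $C'$ with the same probability, but $C'$ is nonempty with probability only $\mu$. Equations (5) and (6) give
$$\|(\rho-\tau)^\Gamma\|_1\le2\eta,\qquad\|\tau^\Gamma\|_1\le t2^k+(t-1)+\eta\le L. \tag{9}$$
Consider the real polynomial
$$f(y)=\mathrm{Tr}\big[T\,(\tau+y(\rho-\tau))^{\otimes n}\big]=\sum_{j=0}^nf_jy^j .$$
We need to bound $f(1)$.

For $y\in[0,\delta]$, the state $(1-y)\tau+y\rho$ is a mixture of the states $\rho_C$ in which nonempty sets have total weight at most $\mu+\delta$. Hoeffding's inequality and Claim 1 give
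$$0\le f(y)\le e^{-2\delta^2n}+2\cdot2^{-\delta n}\le3\cdot2^{-\delta^2n}\qquad(0\le y\le\delta). \tag{10}$$

By Equations (1) and (9), $|f_j|\le\binom nj(2\eta)^jL^n$. Set $\gamma=\delta^2/(2\log(4/\delta))$, so that $\kappa\gamma\ge1$. Let $g$ be the part of $f$ of degree at most $\gamma n$. Then
$$|f(y)-g(y)|\le(2L)^n(2\eta)^{\gamma n}\le2^{-n}\qquad(0\le y\le1). \tag{11}$$
Therefore
$$f(1)\overset a\le|g(1)|+2^{-n}\overset b\le(4/\delta)^{\gamma n}\cdot4\cdot2^{-\delta^2n}+2^{-n}\overset c\le5\cdot2^{-\delta^2n/2}.$$
Here $a$ uses Equation (11), $b$ uses Fact 4 with Equations (10) and (11), and $c$ uses the choice of $\gamma$.

**Proof of Claim 1:** Let $n_1$ be the number of nonempty sets. By Equation (6), each corresponding factor is a signed sum of at most $2t$ operators of the form $\pi$, $\rho_c$ or $H_C$. Expanding gives at most $(2t)^{n_1}$ terms $\pm Y$. Each $Y$ is a tensor product with at most $n_1$ factors of the form $\rho_c$ and some number $j$ of factors of the form $H_C$.

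If $j>\delta n/(2t)$, then Equations (1), (5) and (8) give
$$|\mathrm{Tr}[TY]|\le2^{kn_1}\eta^j\le2^{kn_1}(4L)^{-n}.$$

If $j\le\delta n/(2t)$, let $Y'$ be obtained by replacing each $H_C$ with $\pi$. Then $|Y|\preceq4^{ktj}Y'\preceq L^{\delta n}Y'$. Equation (5) gives $(Y')^\Gamma\preceq2^{kn_1}\pi^{\otimes n}$. Using first $T\succeq0$ and then $T^\Gamma\succeq0$,
$$|\mathrm{Tr}[TY]|\le L^{\delta n}\,\mathrm{Tr}[TY']\le L^{\delta n}2^{kn_1}\mathrm{Tr}[T\pi^{\otimes n}]\le2^{kn_1}L^{-(\mu+3\delta)n}.$$

The sum of all terms is thus at most $L^{n_1}\big((4L)^{-n}+L^{-(\mu+3\delta)n}\big)\le4^{-n}+L^{-\delta n}$. This proves the claim and the lemma. ∎

*Proof of Theorem 3.* The lower bound follows from Theorem 1 and Lemma 3.

For the upper bound, let $\rho$ be the Choi state of $\mathcal N_p$. It has the form required by Lemma 4, with $\mu=\max_c\sum_ip_iv_c(i)\le h_K(p)$. By Fact 3, we may consider protocols acting on $\rho^{\otimes n}$. Suppose their rate $\frac1n\log M$ exceeds $(\mu+4\delta)\log L$ by a positive constant.

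**Quantum communication:** By Fact 1, the fidelity is $\mathrm{Tr}[T_0\rho^{\otimes n}]$ for a test with $\|T_0^\Gamma\|_\infty\le1/M$. The operator $T=(MT_0+\mathbb I)/(M+1)$ is a PPT test with $T\succeq T_0$ and $\mathrm{Tr}[T\pi^{\otimes n}]\le2/M$. By Lemma 4, the fidelity is at most $5\cdot2^{-\delta^2n/2}$ for large $n$.

**Private communication:** We use the reduction to hypothesis testing of Tyagi and Watanabe [25]. The protocol produces keys $x,x'\in[M]$ and a public transcript $w$. When it is run on the product state $\pi^{\otimes n}$, the keys are independent given $w$. Call their conditional distributions $q_w$ and $q'_w$.

Let $T$ be the LOCC test that runs the protocol and accepts if $x=x'$ and $q_w(x)q'_w(x)\le4/M^2$. Then $\mathrm{Tr}[T\pi^{\otimes n}]\le4/M$. Since $\sum_x\sqrt{q_w(x)q'_w(x)}\le1$, at least half of the values $x$ meet the second condition. So an ideal key, which is uniform and independent of $w$, is accepted with probability at least $\frac12$. A reliable and secure protocol would give $\mathrm{Tr}[T\rho^{\otimes n}]\ge\frac12-o(1)$, contradicting Lemma 4.

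Since $4\delta=\varepsilon/2$ and $\log L=k+\log2t$, the theorem follows. ∎

## 5 The case of a dephasing side channel

We now give the parties an additional known channel. For $b=(b_0,\dots,b_{2\ell})\in\mathbb F_2^{2\ell+1}$, let
$$\phi(b)=b_0+b_1b_2+b_3b_4+\dots+b_{2\ell-1}b_{2\ell}.$$
The channel $\mathcal F_\ell$ applies $Z^b$, with $b$ uniform subject to $\phi(b)=0$. Its Choi state $\sigma_\ell$ is a version of the locking state of [10].

Let $\omega_\ell$ be the separable state with $a=0$ and $b$ uniform. Since $\sigma_\ell\preceq2\omega_\ell$, we have $R(\sigma_\ell)\le1$. Hashing attains this value, so
$$E_{\rm LOCC}(\sigma_\ell^{\otimes r})=E_{\rm PPT}(\sigma_\ell^{\otimes r})=r,\qquad E_{\rm PPT}(\rho\otimes\sigma_\ell^{\otimes r})\le R^\infty(\rho)+r\quad\text{for all }\rho. \tag{12}$$

The obstacle to a union is that $T\preceq S$ does not imply $\|T^\Gamma\|_\infty\le\|S^\Gamma\|_\infty$. The side channel removes this obstacle.

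**Lemma 5.** *Let $r\ge1$, let $T$ be a test, and let $S$ satisfy $0\preceq S-T\preceq(2^r-1)\mathbb I$. There are tests $\widetilde T_\ell$ such that*
$$\mathrm{Tr}\big[\widetilde T_\ell(\rho\otimes\sigma_\ell^{\otimes r})\big]=\mathrm{Tr}[T\rho]\ \text{ for all }\rho,\qquad\lim_{\ell\to\infty}\|\widetilde T_\ell^\Gamma\|_\infty=2^{-r}\|S^\Gamma\|_\infty .$$

*Proof.* Let $W=\mathbf 1[a=0](-1)^{\phi(b)}$. This is a witness of the kind used in the tempered negativity of Lami and Regula [26]. In the computational basis,
$$W=\sum_{x,y}\hat\phi(x+y)\,|xx\rangle\langle yy|,\qquad\hat\phi(x)=\mathbb E_b(-1)^{\phi(b)+b\cdot x},$$
with $b$ uniform. The expectation factorizes, and each of the $\ell$ quadratic terms contributes $\pm\frac12$. The operator $W^\Gamma=\sum_{x,y}\hat\phi(x+y)|xy\rangle\langle yx|$ is a weighted permutation matrix. Hence $\|W^\Gamma\|_\infty\le2^{-\ell}$.

The test $V=\big(\frac{\mathbb I+W}2\big)^{\otimes r}$ accepts $\sigma_\ell^{\otimes r}$ with certainty, and $\|V^\Gamma-2^{-r}\mathbb I\|_\infty\to0$. By assumption, $T'=(S-T)/(2^r-1)$ is a test. Define
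$$\widetilde T_\ell=T\otimes V+T'\otimes(\mathbb I-V)=2^{-r}S\otimes\mathbb I+(T-T')\otimes(V-2^{-r}\mathbb I).$$
The first expression shows that $\widetilde T_\ell$ is a test with the stated acceptance probabilities. The second gives the limit. ∎

**Theorem 4.** *Consider any $s$ Pauli channels on the same qubits. Suppose the $i$-th has a PPT assisted one-shot code of dimension $M$ and fidelity $F_i$. Let $\delta\in(0,1)$ and $r=\lceil\log(1+s/\delta)\rceil$. For all sufficiently large $\ell$, there is a single PPT assisted code of dimension $M$, using the unknown channel once and $\mathcal F_\ell$ a further $r$ times, with fidelity at least $F_i-\delta$ for every $i$.*

*Proof.* Facts 1 and 3 give tests $T_i$ with $\|T_i^\Gamma\|_\infty\le1/M$ that accept the respective Choi states with probability $F_i$. Put
$$\Sigma=\sum_iT_i,\qquad T=\Sigma(\Sigma+\delta)^{-1},\qquad S=\Sigma/\delta .$$
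The function $x/(x+\delta)$ is operator monotone, so $T\succeq T_i(T_i+\delta)^{-1}\succeq T_i/(1+\delta)$. Also $0\preceq S-T\preceq(s/\delta)\mathbb I\preceq(2^r-1)\mathbb I$, and
$$2^{-r}\|S^\Gamma\|_\infty\le\frac{s}{2^r\delta M}<\frac1M .$$
For large $\ell$, Lemma 5 gives a test with $\|\widetilde T_\ell^\Gamma\|_\infty\le1/M$ and the required acceptance probabilities. Fact 1 turns it into a code. ∎

**Remark:** By Equation (12), these side channels have total capacity $r$. They cannot be replaced by $r$ noiseless qubits. Since $\|\Phi_{2^r}^\Gamma\|_1=2^r$, a code using such qubits induces a test on the Choi state with $\|T^\Gamma\|_\infty\le2^r/M$. In the basic example, Lemma 2 then limits its average fidelity to $\frac1s+\frac{2^r}M+\varepsilon$.

## 6 Application: PPT distillation and the Rains bound

Comparing Sections 4 and 5 gives the following. By Fact 3, its first three statements also apply to $Q_{\rm PPT}$ of the corresponding Pauli channels.

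**Theorem 5.** *For every $\varepsilon\in(0,\frac12)$ there are a Bell-diagonal state $\rho$ and an integer $\ell$ with the following properties.*

1. *$E_{\rm PPT}(\rho)\le\varepsilon$, while $R^\infty(\rho)\ge1/\varepsilon$.*
2. *$E_{\rm PPT}(\rho\otimes\sigma_\ell)\ge1/\varepsilon$, while $E_{\rm PPT}(\sigma_\ell)=1$.*
3. *Completely dephasing one specified qubit of $\rho\otimes\sigma_\ell$ leaves a state with $E_{\rm PPT}\le\varepsilon$.*

*In particular, $E_{\rm PPT}$ is lockable, and it is neither additive nor convex.*

*Proof.* For an integer $r\ge2$, take the basic example with $s=2^r$, $k=r^2$ and accuracy parameter $2/s$. Let $\rho=\frac1s\sum_c\rho_c$. Theorem 3 gives
$$E_{\rm PPT}(\rho)\le2^{1-r}(r^2+r+1).$$

Let $T=\mathbf 1[z_c=e\text{ for some }c]$ and $S=\sum_c\Pi_c$. Then $\mathrm{Tr}[T\rho]=1$ and $0\preceq S-T\preceq(2^r-1)\mathbb I$. Equation (5) gives $2^{-r}\|S^\Gamma\|_\infty\le2^{-k}$. By Lemma 5 and Fact 1, for large $\ell$ a PPT operation converts $\rho\otimes\sigma_\ell^{\otimes r}$ exactly into $k-1$ Bell pairs.

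Applying this operation to blocks of $r$ copies of $\rho\otimes\sigma_\ell$ gives the first bound below. Equation (12) gives the second:
$$E_{\rm PPT}(\rho\otimes\sigma_\ell)\ge\frac{r^2-1}r,\qquad R^\infty(\rho)\ge r^2-r-1 .$$
Statements 1 and 2 follow for large $r$.

Dephasing Bob's qubit number $0$ in $\sigma_\ell$ randomizes $b_0$ and produces $\omega_\ell$. This state is separable, so $E_{\rm PPT}(\rho\otimes\omega_\ell)=E_{\rm PPT}(\rho)$. This is statement 3.

Finally, embed $\rho$ and $\sigma_\ell$ in locally orthogonal subspaces and mix them with equal weights. From $n$ copies of the mixture, the parties obtain $n/2-o(n)$ copies of $\rho\otimes\sigma_\ell$ with probability tending to one. So the mixture has rate at least $1/(2\varepsilon)>1$, whereas each component has rate at most $1$. ∎

The side channel closes the gap to the Rains bound for every state.

**Theorem 6.** *Let $\rho$ be any state on registers $AB$, and let $r\ge\log(|A||B|)$ be a positive integer. Then*
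$$\lim_{\ell\to\infty}\Big(E_{\rm PPT}(\rho\otimes\sigma_\ell^{\otimes r})-E_{\rm PPT}(\sigma_\ell^{\otimes r})\Big)=R^\infty(\rho).$$

*Proof.* The upper bound is Equation (12). For the lower bound, let $\mathcal R_n$ be the set of operators $\omega\succeq0$ on $(AB)^n$ with $\|\omega^\Gamma\|_1\le1$. These operators have trace at most one.

To apply Fact 5, enlarge the space of $AB$ by one dimension. Let $\mathcal S_n$ consist of the states on $n$ enlarged copies whose compression to $(AB)^n$ lies in $\mathcal R_n$. These sets are convex, compact and closed under tensor products, and they contain the maximally mixed states. Every element of $\mathcal R_n$ extends to a block-diagonal element of $\mathcal S_n$. Pinching onto $(AB)^n$ and its complement shows that $\mathrm D(\rho^{\otimes n}\|\omega)\ge R(\rho^{\otimes n})$ for all $\omega\in\mathcal S_n$.

Fix $\varepsilon\in(0,\frac12)$. Compressing the test from Fact 5, we obtain for all large $n$ a test $T$ on $(AB)^n$ with
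$$\mathrm{Tr}[T\rho^{\otimes n}]\ge1-\varepsilon,\qquad\max_{\omega\in\mathcal R_n}\mathrm{Tr}[T\omega]\le2^{-n(R^\infty(\rho)-\varepsilon)}.$$
The set $\mathcal R_n$ has an interior point, namely half the maximally mixed state. Lagrange duality for the constraint $\omega\succeq0$ therefore gives
$$\max_{\omega\in\mathcal R_n}\mathrm{Tr}[T\omega]=\min_{S\succeq T}\|S^\Gamma\|_\infty .$$
Let $S$ attain the minimum. The common value is at most one, so for $n\ge2$,
$$\|S\|_\infty\le\|S\|_2=\|S^\Gamma\|_2\le2^{rn/2}\le2^{rn}-1 .$$
Thus Lemma 5 applies with $rn$ copies of $\sigma_\ell$. Put $k=\lfloor n(r+R^\infty(\rho)-\varepsilon)\rfloor-1$. For large $\ell$ we have $\|\widetilde T_\ell^\Gamma\|_\infty\le2^{-k}$.

By Fact 1, a PPT operation converts $(\rho\otimes\sigma_\ell^{\otimes r})^{\otimes n}$ into a state on $k$ pairs with fidelity at least $1-\varepsilon$. Fact 2 gives
$$\liminf_{\ell\to\infty}E_{\rm PPT}(\rho\otimes\sigma_\ell^{\otimes r})\ge\frac{(1-2\varepsilon)k-1}n .$$
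Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

### Conclusion

The union of projectors that makes ignorance cheap for entanglement assisted codes has no analogue for LOCC or PPT operations. For one-shot codes in these classes, random choice is the only general way to combine codes, and the resulting loss persists in the capacity of the averaged channel. For PPT operations, a dephasing side channel restores both the union and the Rains bound.

Two limitations remain. The unbounded ratios in Theorem 5 need growing dimension, and we do not know the smallest dimension in which $E_{\rm PPT}$ fails to be additive. The protocols in Theorems 4 and 6 use PPT operations, and we do not know whether a side channel of capacity $O(\log s)$ can always restore the union for LOCC.

### References

[1] D. Blackwell, L. Breiman and A. J. Thomasian, "The capacity of a class of channels," *Ann. Math. Statist.* 30, 1959.

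[2] M. Berta, H. Gharibyan and M. Walter, "Entanglement-assisted capacities of compound quantum channels," *IEEE Trans. Inf. Theory* 63, 2017.

[3] A. Anshu, R. Jain and N. A. Warsi, "A hypothesis testing approach for communication over entanglement assisted compound quantum channel," arXiv:1706.08286, 2017.

[4] S. Aaronson, "QMA/qpoly ⊆ PSPACE/poly: de-Merlinizing quantum protocols," *CCC*, 2006.

[5] A. W. Harrow, C. Y.-Y. Lin and A. Montanaro, "Sequential measurements, disturbance and property testing," *SODA*, 2017.

[6] P. Sen, "Unions, intersections and a one-shot quantum joint typicality lemma," arXiv:1806.07278, 2018.

[7] E. M. Rains, "A semidefinite program for distillable entanglement," *IEEE Trans. Inf. Theory* 47, 2001.

[8] B. Regula, K. Fang, X. Wang and M. Gu, "One-shot entanglement distillation beyond local operations and classical communication," *New J. Phys.* 21, 2019.

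[9] D. P. DiVincenzo, M. Horodecki, D. W. Leung, J. A. Smolin and B. M. Terhal, "Locking classical correlations in quantum states," *Phys. Rev. Lett.* 92, 2004.

[10] K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, "Locking entanglement measures with a single qubit," arXiv:quant-ph/0404096, 2004.

[11] "Locking two-way distillable entanglement and the secret key rate with one classical bit," arXiv:2612.26590, 2026.

[12] P. W. Shor, J. A. Smolin and B. M. Terhal, "Nonadditivity of bipartite distillable entanglement follows from a conjecture on bound entangled Werner states," *Phys. Rev. Lett.* 86, 2001.

[13] I. Faisal, "Bound entanglement with negative partial transpose exists in every local dimension at least three," arXiv:2611.34921, 2026.

[14] S. Wiesner, "Conjugate coding," *SIGACT News* 15, 1983.

[15] B. M. Terhal, D. P. DiVincenzo and D. W. Leung, "Hiding bits in Bell states," *Phys. Rev. Lett.* 86, 2001.

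[16] G. Brassard, C. Crépeau and M. Sántha, "Oblivious transfers and intersecting codes," *IEEE Trans. Inf. Theory* 42, 1996.

[17] Y.-K. Liu, "Building one-time memories from isolated qubits," *ITCS*, 2014.

[18] R. Takagi, K. Watanabe, T. Matsuura, H. Arai and M. Hayashi, "Universal distillation of quantum entanglement," arXiv:2609.40215, 2026.

[19] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters, "Mixed-state entanglement and quantum error correction," *Phys. Rev. A* 54, 1996.

[20] S. Pirandola, R. Laurenza, C. Ottaviani and L. Banchi, "Fundamental limits of repeaterless quantum communications," *Nat. Commun.* 8, 2017.

[21] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, 1990.

[22] M. Hayashi and H. Yamasaki, "Generalized quantum Stein's lemma and second law of quantum resource theories," arXiv:2408.02722, 2024.

[23] L. Lami, "A solution of the generalised quantum Stein's lemma," arXiv:2408.06410, 2024.

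[24] H. Klauck, R. Špalek and R. de Wolf, "Quantum and classical strong direct product theorems and optimal time-space tradeoffs," *SIAM J. Comput.* 36, 2007.

[25] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory* 61, 2015.

[26] L. Lami and B. Regula, "No second law of entanglement manipulation after all," *Nat. Phys.* 19, 2023.
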